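\documentclass[preprint,number,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,mathrsfs,enumerate,etoolbox}

\def\sH{\mathscr{H}}
\def\cK{\mathcal{K}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cL{\mathcal{L}}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\bc{\boldsymbol{c}}
\def\bg{\boldsymbol{g}}
\def\bq{\boldsymbol{q}}
\def\br{\boldsymbol{r}}
\def\bt{\boldsymbol{t}}
\def\bu{\boldsymbol{u}}
\def\bv{\boldsymbol{v}}
\def\bw{\boldsymbol{w}}
\def\bx{\boldsymbol{x}}
\def\by{\boldsymbol{y}}
\def\eps{\varepsilon}
\def\GLan{$\Gamma$-Lanczos}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{remark}{Remark}
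\newproof{proof}{Proof}
\AtEndEnvironment{proof}{\qed}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Bounded Bases and Quasi-Optimal Ritz Pairs in the Randomly Started \GLan\ Algorithm for Diagonalizable Bethe-Salpeter Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The convergence theorem of Guo, Li and Zhou for the \GLan\ algorithm bounds the distance from a dominant eigenspace to the search space. We bound the quantities that the algorithm computes. The Bethe-Salpeter matrix is assumed to be diagonalizable, but need not be definite. Arithmetic is exact, and the initial vector carries a Gaussian perturbation. With high probability all \GLan\ vectors are then polynomially bounded. Moreover, as soon as the search space is within a small enough distance $\eps$ of the eigenvectors of a nonzero pair $\pm\lambda$, the Ritz vectors have error $O(\eps)$ and the Ritz values have error $O(\eps^2)$. The constants do not depend on the number of steps. They are polynomial in the dimension, the norms of the spectral projectors, and the reciprocals of certain eigenvalue gaps, of the perturbation size and of the failure probability. An example shows that the Ritz value bound cannot hold for all initial vectors.
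\end{abstract}

\begin{keyword}
Bethe-Salpeter eigenvalue problem \sep \GLan\ algorithm \sep near-breakdown \sep Ritz pair \sep random initial vector
\end{keyword}

\end{frontmatter}

\section{Introduction}

The subject of this paper is the \emph{Bethe-Salpeter eigenvalue problem} (BSEP)
\begin{equation}\label{bsep}
\sH\bx=\lambda\bx,\qquad
\sH=\begin{bmatrix}A&B\\-\overline B&-\overline A\end{bmatrix}\in\C^{2n\times 2n},\qquad A^H=A,\quad B^T=B .
\end{equation}
It is the discrete form of the Bethe-Salpeter equation for electron-hole excitations. With $\Gamma_0=\diag(I_n,-I_n)$, the matrix $\Gamma_0\sH$ is Hermitian. The BSEP is called definite if this matrix is positive definite. Otherwise $\sH$ may have non-real eigenvalues.

Most structure-preserving solvers treat the definite case, for example those in \cite{shao16,shao18,shan26,chase26}. In that case Di Napoli, Richefort and Wu \cite{chase26} prove quadratic convergence of the Ritz values of an oblique projection. Their constant deteriorates when the projection of $\Gamma_0$ onto the search space is nearly singular. Teng and Li \cite{teng13} obtain Chebyshev bounds for Lanczos methods for the real linear response problem, again under a definiteness assumption.

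For the general BSEP, Guo, Li and Zhou \cite{glz} proposed the \GLan\ algorithm. It builds a $\Gamma_0$-orthonormal basis $Q_{2k}$ of a $\Pi$-Krylov subspace $\cK_{2k}$ by a short recurrence. Their convergence theorem \cite[Section~4.4]{glz} concerns a diagonalizable $\sH$ with a dominant quadruple $\pm\lambda_1,\pm\overline\lambda_1$ and invariant subspace $\cX_1$. For even $k$ and a nondegenerate initial vector $\bq$, it has the form
\begin{equation}\label{old}
\dist(\cX_1,\cK_{2k+2})\le C(\sH,\bq)\,|\lambda_5/\lambda_1|^{k-1},
\end{equation}
where $\lambda_5$ is the next eigenvalue in modulus. The power in \eqref{old} can be replaced by a polynomial approximation error through classical arguments \cite{saad11,ber04}. However, no bound of this type shows that the algorithm finds the eigenpairs. Because $\Gamma_0$ is indefinite, the basis may be arbitrarily large, and the Ritz pairs may be far less accurate than the subspace.

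The same difficulty is known for other projection methods. Joubert \cite{joubert92} gave conditions under which exact breakdown of the nonsymmetric Lanczos method occurs only on a null set of initial vectors, but this does not limit near-breakdown. The error bounds of Ye \cite{ye91} for that method involve spectral data of the projected matrix. Even for orthogonal projections, the general bound on the Ritz value error is a root of the subspace error, and Ritz vectors need not converge \cite{jia01}. N.~Shao \cite{nshao26} recently obtained quasi-optimal approximations by testing against an independent Gaussian subspace. That procedure changes the projected matrix and does not retain the structure of \eqref{bsep}.

We leave the \GLan\ algorithm unchanged and add Gaussian noise of size $\sigma$ to its single initial vector. For diagonalizable $\sH$ with $\|\sH\|=1$, and in exact arithmetic, we prove that the following statements hold with probability at least $1-\eta$, at all steps simultaneously.
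\begin{enumerate}[(i)]
\item The basis satisfies $\|Q_{2k}\|\le M$ (Theorem~\ref{thm:basis}).
\item Let $\lambda\neq0$ be an eigenvalue at distance $\tau$ from the rest of the spectrum. If $\cK_{2k}$ is within $\eps\le\tau/M$ of the eigenvectors for $\pm\lambda$, then the Ritz values have error at most $M\eps^2$ and the Ritz vectors have error at most $M\eps/\tau$. No spurious Ritz value lies within $\tau^2/M$ of $\lambda$ (Theorem~\ref{thm:ritz}).
\end{enumerate}
Here $M$ is a fixed power of $2n\kappa/(\gamma\sigma\eta)$. The number $\kappa$ bounds the spectral projectors, and $\gamma$ is a lower bound for the moduli of the nonzero eigenvalues and for the gaps at the non-real ones. Gaps between real eigenvalues of equal sign do not enter $M$. The same $M$ works after the initial vector has been multiplied by any fixed nonsingular even real polynomial in $\sH$. In the setting of \eqref{old}, the computed eigenvalues therefore converge like $|\lambda_5/\lambda_1|^{2k}$, and faster Chebyshev rates hold when the unwanted eigenvalues are real (Theorem~\ref{thm:conv}).

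The algorithm has no independent left initial vector, and $\Gamma_0$ has $k$ positive and $k$ negative squares on $\cK_{2k}$. Thus neither independence of the test space nor positivity is available. Instead we express the quantities to be bounded through derivatives with respect to the initial vector. Writing recurrence coefficients as logarithmic derivatives of moment determinants is an idea from the Toda and Pfaff lattices \cite{ahv99,kp08}. The use of fractional moments for random rational functions comes from localization theory \cite{am93}. The main new steps are the identities in Lemma~\ref{lem:der}(i),(iv) and their use in bounding the basis.

Section~\ref{sec:pre} describes the algorithm and the random model. Section~\ref{sec:basis} bounds the \GLan\ vectors, and Section~\ref{sec:conv} treats the Ritz pairs. Section~\ref{sec:ex} shows that some initial vectors must be excluded, and Section~\ref{sec:end} concludes.

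\paragraph{\bf Notations}
The norm $\|\cdot\|$ is the spectral norm, $\spec(\sH)$ is the set of distinct eigenvalues, and $z-\sH$ means $zI-\sH$. We write
\[
\Pi_{2k}=\begin{bmatrix}0&I_k\\I_k&0\end{bmatrix},\qquad
J_{2k}=\begin{bmatrix}0&I_k\\-I_k&0\end{bmatrix},\qquad
\Pi=\Pi_{2n},\qquad J=J_{2n}=\Gamma_0\Pi .
\]
For subspaces, $\dist(\cX,\cY)$ is the largest distance from a unit vector of $\cX$ to $\cY$.

\section{Definitions and Preliminaries}\label{sec:pre}

From now on $\sH$ is diagonalizable and scaled so that $\|\sH\|=1$.

\begin{definition}
For $\lambda\in\spec(\sH)$, let $P_\lambda$ be the spectral projector, $m_\lambda$ its rank, and $\tau_\lambda$ the distance from $\lambda$ to $\spec(\sH)\setminus\{\lambda\}$. Put $n_\lambda=\min\{m_\lambda,2\}$ and
\[
\nu=\frac12\sum_\lambda n_\lambda,\qquad
\kappa=\max_\lambda\|P_\lambda\|,\qquad
\gamma=\min\big(\{|\lambda|:\lambda\ne0\}\cup\{\tau_\lambda:\lambda\notin\R\}\big).
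\]
\end{definition}

Thus $\nu\le n$, with equality when all eigenvalues are simple.

\begin{definition}[\cite{glz}]\label{def:alg}
For $\bq\in\C^{2n}$ put $U=[\bq,\ \Pi\overline\bq]$. The $k$-th \emph{$\Pi$-Krylov subspace} is
\[
\cK_{2k}=\range V_k,\qquad V_k=[U,\ \sH U,\ \ldots,\ \sH^{k-1}U].
\]
The \emph{\GLan\ algorithm} starts from $\br_1=\bq$. It sets $\bq_j=\br_j/|\br_j^H\Gamma_0\br_j|^{1/2}$, and obtains $\br_{j+1}$ by subtracting from $\sH\bq_j$ its $\Gamma_0$-orthogonal projection onto $\cK_{2j}$. It \emph{breaks down} if $\br_j^H\Gamma_0\br_j=0$. After $k$ steps it has formed
\begin{gather*}
Q_{2k}=[\bq_1,\ldots,\bq_k,\Pi\overline\bq_1,\ldots,\Pi\overline\bq_k],\\
\Gamma_{2k}=Q_{2k}^H\Gamma_0Q_{2k},\qquad
T_{2k}=\Gamma_{2k}Q_{2k}^H\Gamma_0\sH Q_{2k},
\end{gather*}
where $\Gamma_{2k}$ is diagonal with entries $\pm1$. The eigenvalues of $T_{2k}$ are the \emph{Ritz values}. The images under $Q_{2k}$ of its eigenvectors and spectral subspaces are the \emph{Ritz vectors} and \emph{Ritz subspaces}.
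\end{definition}

In \cite{glz} the projection is carried out by a short recurrence, and $\bq^H\Gamma_0\bq>0$ is required. A negative sign is removed by exchanging $\bq$ and $\Pi\overline\bq$. This changes neither the Ritz pairs nor $\|Q_{2k}\|$.

\begin{definition}\label{def:rand}
Fix $\bg_0\in\C^{2n}$ with $\|\bg_0\|\le1$, a number $0<\sigma\le1$, and a real polynomial $\varphi$ such that $\varphi(\sH^2)$ is nonsingular. The \emph{random initial vector} is
\[
\bq=\varphi(\sH^2)\bg,\qquad \bg=\bg_0+\sigma\bw,
\]
where the $4n$ real and imaginary parts of $\bw$ are independent standard normal variables. We put
\[
\Lambda=\frac{2n\kappa}{\gamma\sigma}\ge2,\qquad U_0=[\bg,\ \Pi\overline\bg],\qquad \cX_\lambda=\range(P_\lambda U_0).
\]
\end{definition}

The basic case is $\varphi=1$. Other choices describe a polynomial filter applied before the iteration. By part (iv) of the next lemma, $U=\varphi(\sH^2)U_0$. Hence $\cX_\lambda=\range(P_\lambda U)$ is the part of the eigenspace that the algorithm can reach.

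For $X\in\C^{2a\times2b}$ define the symplectic adjoint $X^\sharp=J_{2b}^{-1}X^TJ_{2a}$.

\begin{lemma}\label{lem:sharp}
\begin{enumerate}[\rm(i)]
\item $(XY)^\sharp=Y^\sharp X^\sharp$, $X^{\sharp\sharp}=X$ and $\|X^\sharp\|=\|X\|$. If $X=[\bx,\by]$, then $X^\sharp X=(\bx^TJ\by)I_2$.
\item $\sH^\sharp=-\sH$, $\spec(\sH)=-\spec(\sH)$ and $P_\lambda^\sharp=P_{-\lambda}$.
\item If $N,a\in\C^{2\times2}$ and $\tr a=0$, then
\[
N+N^\sharp=(\tr N)I_2,\qquad aN+Na=(\tr N)a+\tr(aN)I_2 .
\]
\item The map $\bx\mapsto\Pi\overline\bx$ anticommutes with $\sH$, and $\bx^TJ\by=-(\Pi\overline\bx)^H\Gamma_0\by$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $J\sH$ is symmetric, which gives $\sH^\sharp=-\sH$. The rest of (ii) follows because $\sH^\sharp$ is similar to $\sH^T$ and $P_\lambda$ is a polynomial in $\sH$. The other statements follow by multiplying out.
\end{proof}

\section{\GLan\ Polynomials and \GLan\ Vectors}\label{sec:basis}

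In the first two subsections $U$ is a free variable in $\C^{2n\times2}$, with $V_k$ and $\cK_{2k}$ formed as before. This allows us to differentiate in directions that do not respect the form $[\bq,\Pi\overline\bq]$.

\subsection{\GLan\ polynomials}

\begin{lemma}\label{lem:gen}
For $1\le k\le\nu$ and $z\notin\spec(\sH)$, both $\det(V_k^TJV_k)$ and $\det(V_k^TJ(z-\sH)V_k)$ are nonzero polynomials in $U$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sharp}(ii), the form $\bx^TJ\by$ pairs the eigenspace of $\lambda$ only with that of $-\lambda$. Choose dual bases in these eigenspaces, and a symplectic basis in $\ker\sH$. This gives $n$ mutually $J$-orthogonal pairs of eigenvectors, each spanning a nondegenerate plane. Since $k\le\nu$, we can select $k$ pairs in which no eigenvalue occurs more than twice.

Divide the $2k$ vectors into two groups of $k$, each with distinct eigenvalues, and take the two group sums as the columns of $U$. By the Vandermonde determinant, $V_k$ is a basis of the span of the selected vectors. This span is invariant and nondegenerate, so neither determinant vanishes.
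\end{proof}

Call $U$ \emph{regular} if $\det(V_k^TJV_k)\ne0$ for $1\le k\le\nu$, and assume this from now on. Let $E_k$ be the projector onto $\cK_{2k}$ along its $J$-orthogonal complement, with $E_0=0$. For a polynomial $\Psi(z)=\sum_iz^i\Psi^{(i)}$ with $2\times2$ coefficients, and for $Y\in\C^{2n\times2}$, write $\Psi\circ Y=\sum_i\sH^iY\Psi^{(i)}$. For $0\le j\le\nu$ define a block $X_j$, a monic polynomial $\Phi_j$ of degree $j$, and a scalar $\Delta_j$ by
\[
X_j=(I-E_j)\sH^jU=\Phi_j\circ U,\qquad X_j^\sharp X_j=\Delta_jI_2 .
\]
Then $X_i^\sharp X_j=0$ for $i\neq j$, regularity gives $\Delta_j\ne0$ for $j<\nu$, and
\begin{equation}\label{Ek}
E_k=\sum_{j<k}X_jX_j^\sharp/\Delta_j=E_k^\sharp .
\end{equation}
The space $\cK_{2\nu}$ has dimension $2\nu$ and lies in the sum of the spaces $\range(P_\lambda U)$, whose dimensions are at most $n_\lambda$. Therefore
\begin{equation}\label{inv}
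\cK_{2\nu}=\bigoplus_\lambda\range(P_\lambda U),\qquad \dim\range(P_\lambda U)=n_\lambda,\qquad X_\nu=0 .
\end{equation}
Any $\Psi$ of degree at most $\nu$ has a unique expansion $\sum_i\Phi_iN_i$ with $N_i\in\C^{2\times2}$, and $N_i=X_i^\sharp(\Psi\circ U)/\Delta_i$ for $i<\nu$.

Set $b_0=0$, $s_0=0$, $\Phi_{-1}=0$, $X_{-1}=0$, and
\begin{gather*}
a_j=X_j^\sharp\sH X_j/\Delta_j,\qquad b_{j+1}=-\Delta_{j+1}/\Delta_j,\qquad s_{j+1}=a_0+\cdots+a_j\qquad(0\le j<\nu),\\
\chi_k(z)=\det\Phi_k(z),\qquad y_k(z)=b_k\Phi_k(z)^{-1}\Phi_{k-1}(z)\qquad(1\le k\le\nu).
\end{gather*}

\begin{lemma}\label{lem:rec}
Let $0\le j<\nu$ and $1\le k\le\nu$, and let $\sH_k$ be the restriction of $E_k\sH$ to $\cK_{2k}$.
\begin{enumerate}[\rm(i)]
\item $z\Phi_j=\Phi_{j+1}+\Phi_ja_j+b_j\Phi_{j-1}$ and $\tr a_j=0$. In particular, $\Phi_k(z)=z^kI_2-z^{k-1}s_k+\cdots$.
\item $\chi_k(z)=\det(z-\sH_k)=\chi_k(-z)$.
\item If $\chi_k(z)\ne0$, then $\Phi_k(z)^{-1}\Phi_{k-1}(z)=X_{k-1}^\sharp(z-\sH_k)^{-1}X_{k-1}/\Delta_{k-1}$.
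\end{enumerate}
\end{lemma}

\begin{proof}
For $i\le j$, the coefficient of $\Phi_i$ in $z\Phi_j$ is $X_i^\sharp\sH X_j/\Delta_i=-(\sH X_i)^\sharp X_j/\Delta_i$. It vanishes for $i<j-1$ and equals $b_jI_2$ for $i=j-1$. Also $a_j^\sharp=-a_j$, so $\tr a_j=0$. This proves (i).

In the basis $V_k$, the matrix of $\sH_k$ is the block companion matrix of $\Phi_k$. Its characteristic polynomial is thus $\chi_k$. This polynomial is even because $(E_k\sH E_k)^\sharp=-E_k\sH E_k$, and (ii) follows.

Let $L$ be the matrix of $\sH_k$ in the basis $[X_0,\ldots,X_{k-1}]$. By (i),
\[
[\Phi_0(z),\ldots,\Phi_{k-1}(z)](z-L)=\Phi_k(z)[0,\ldots,0,I_2].
\]
So $\Phi_k^{-1}\Phi_{k-1}$ is the last diagonal block of $(z-L)^{-1}$, which is (iii).
\end{proof}

By Cramer's rule, $\Delta_j$, $\chi_j(z)$ and the entries of $s_j$ are quotients of polynomials in $U$ of degree at most $8n$. For $z\notin\spec(\sH)$, the function $\chi_k(z)$ is the quotient of the two determinants in Lemma~\ref{lem:gen}, so it is not identically zero.

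The next lemma identifies these objects with the output of the algorithm.

\begin{lemma}\label{lem:link}
If $U=[\bq,\Pi\overline\bq]$ is regular, then the algorithm produces $\bq_1,\ldots,\bq_\nu$ without breakdown, and $T_{2k}$ is the matrix of $\sH_k$ in the basis $Q_{2k}$. For $0\le j<\nu$,
\[
X_j=|\Delta_j|^{1/2}\,[\bq_{j+1},\ (-1)^j\Pi\overline\bq_{j+1}],\qquad \|\Phi_j(-\overline z)\|=\|\Phi_j(z)\| .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sharp}(iv), the map $\bx\mapsto\Pi\overline\bx$ preserves $\cK_{2j}$. Hence the $J$-orthogonal and $\Gamma_0$-orthogonal complements of $\cK_{2j}$ coincide, and the map preserves this complement too. In particular, $E_j$ is the $\Gamma_0$-orthogonal projector.

The monic polynomial $\widetilde\Phi_j(z)=(-1)^j\Pi_2\overline{\Phi_j(-\overline z)}\,\Pi_2$ satisfies $\widetilde\Phi_j\circ U=(-1)^j\Pi\overline X_j\Pi_2$, and this block is orthogonal to $\cK_{2j}$. By uniqueness $\widetilde\Phi_j=\Phi_j$. This gives the norm identity and shows that $X_j=[\bx_j,(-1)^j\Pi\overline\bx_j]$ with $\bx_j=(I-E_j)\sH^j\bq$. Consequently $|\bx_j^H\Gamma_0\bx_j|=|\Delta_j|\ne0$.

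By induction, $\br_{j+1}=(I-E_j)\sH\bq_j$ is a positive multiple of $\bx_j$. Hence $\bq_{j+1}=\bx_j/|\Delta_j|^{1/2}$. Finally $E_k=Q_{2k}\Gamma_{2k}Q_{2k}^H\Gamma_0$, which gives the claim about $T_{2k}$.
\end{proof}

\subsection{Derivatives with respect to the initial block}

Let $\partial_Y F$ be the derivative of a rational function $F$ at $U$ in the direction $Y\in\C^{2n\times2}$, and write $\partial_Y\log F=(\partial_YF)/F$. For $z\notin\spec(\sH)$ and $j<\nu$ put
\[
C_j(z)=X_j^\sharp(z-\sH)^{-1}U/\Delta_j .
\]

\begin{lemma}\label{lem:der}
Let $0\le j<\nu$ and $N\in\C^{2\times2}$.
\begin{enumerate}[\rm(i)]
\item For every $Y$,
\[
2X_j^\sharp\sH(\Phi_j\circ Y)/\Delta_j=(\partial_{\sH Y}\log\Delta_j)I_2+(\partial_Y\log\Delta_j)a_j+\partial_Y(s_j+s_{j+1}).
\]
\item $\partial_{\sH UN}\log\Delta_j=\tr(a_jN)$ and $\partial_{\sH^2U}\log\Delta_j=\tr(a_j^2)+2b_j+2b_{j+1}$.
\item If $j\ge1$, $\chi_j(z)\neq0$ and $y=y_j(z)$, then
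\begin{align*}
\partial_{\sH UN}\log\chi_j(z)&=-2\tr(yN)\qquad\text{if }\tr N=0,\\
\partial_{\sH^2U}\log\chi_j(z)&=4b_j-2z\tr y-2\tr(ya_j).
\end{align*}
\item Let $z\notin\spec(\sH)$, $Y=(z-\sH)^{-1}UN$ and $\Omega=C_j(z)N\Phi_j(z)$. Then
\[
X_j^\sharp\sH(\Phi_j\circ Y)/\Delta_j=z\Omega-N .
\]
If also $j\geq1$, $\chi_j(z)\ne0$ and $y=y_j(z)$, then
\[
\Phi_j(z)^{-1}N\Phi_j(z)=N+\partial_Ys_j+(\Omega y)^\sharp-y\Omega .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Y_l=\Phi_l\circ Y$ and $\Omega_j=X_j^\sharp Y_j/\Delta_j$. We have $\partial_YX_l=Y_l+(\partial_Y\Phi_l)\circ U$, where $\partial_Y\Phi_l$ has degree less than $l$. Differentiating $X_j^\sharp X_j=\Delta_jI_2$ and $X_i^\sharp X_l=0$ for $i<l\le\nu$ therefore gives
\begin{equation}\label{basic}
\partial_Y\log\Delta_j=\tr\Omega_j,\qquad
\partial_Y\Phi_l=-\sum_{i<l}\Phi_i\,(X_i^\sharp Y_l+Y_i^\sharp X_l)/\Delta_i .
\end{equation}
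Put $F_0=G_0=0$ and, for $1\le l\le\nu$,
\[
F_l=X_{l-1}^\sharp Y_l/\Delta_{l-1},\qquad G_l=-X_l^\sharp Y_{l-1}/\Delta_{l-1}.
\]
Compare the coefficients of $z^{l-1}$ in \eqref{basic} and use $\tr s_l=0$. This yields
\begin{equation}\label{ds}
\partial_Ys_l=F_l-G_l^\sharp=F_l+G_l-(\tr G_l)I_2,\qquad \tr F_l=\tr G_l .
\end{equation}

For (i), put $\Omega_j'=X_j^\sharp\sH Y_j/\Delta_j$. The recurrence gives
\[
\sH Y_j=Y_{j+1}+Y_ja_j+b_jY_{j-1},\qquad
X_j^\sharp\sH=-X_{j+1}^\sharp+a_jX_j^\sharp-b_jX_{j-1}^\sharp ,
\]
and hence
\[
\Omega_j'=F_{j+1}+\Omega_ja_j+G_j=G_{j+1}+a_j\Omega_j+F_j .
\]
Add the two expressions. By \eqref{ds} and Lemma~\ref{lem:sharp}(iii), the traceless part of $2\Omega_j'$ is $(\tr\Omega_j)a_j+\partial_Y(s_j+s_{j+1})$. By \eqref{basic}, $\tr\Omega'_j=\partial_{\sH Y}\log\Delta_j$. This proves (i).

For (ii) and (iii), first take $Y=\sH UN$. Then $Y_l=(zN\Phi_l)\circ U$, and the two leading coefficients show that
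\[
zN\Phi_j=\Phi_{j+1}N+\Phi_j(s_{j+1}N-Ns_j)+\sum_{i<j}\Phi_iX_i^\sharp Y_j/\Delta_i .
\]
Thus $\tr\Omega_j=\tr(a_jN)$. Suppose that $\tr N=0$ and $j\geq1$. Then $Y_i^\sharp X_j/\Delta_i$ is zero for $i<j-1$ and equals $b_jN$ for $i=j-1$. Substituting in \eqref{basic} and eliminating $\Phi_{j+1}$ by the recurrence, we get
\[
\partial_Y\Phi_j=z(\Phi_jN-N\Phi_j)+\Phi_j(s_jN-Ns_j)-2b_j\Phi_{j-1}N .
\]
Next take $Y=\sH^2U$. Then $X_i^\sharp Y_j=Y_i^\sharp X_j=-(\sH X_i)^\sharp(\sH X_j)$. After division by $\Delta_i$, this equals
\[
a_j^2+(b_j+b_{j+1})I_2,\qquad b_j(a_j+a_{j-1}),\qquad b_jb_{j-1}I_2
\]
for $i=j,\ j-1,\ j-2$, respectively, and it vanishes for smaller $i$. The first value completes (ii). The other two give
\[
\partial_Y\Phi_j=-2b_j\big(\Phi_{j-1}(z+a_j)-\Phi_j\big).
\]
Both formulas in (iii) now follow from $\partial_Y\log\chi_j=\tr(\Phi_j^{-1}\partial_Y\Phi_j)$.

For (iv), note that $Y_l=(z-\sH)^{-1}UN\Phi_l(z)-\Psi_l\circ U$, where
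\[
\Psi_l(w)=N\,\frac{\Phi_l(z)-\Phi_l(w)}{z-w}=w^{l-1}N+\cdots\quad(l\ge1),\qquad \Psi_0=0 .
\]
Hence $\Omega_j=\Omega$, and $\sH Y=zY-UN$ gives $\Omega_j'=z\Omega-N$. Under the additional assumptions, with all functions evaluated at $z$,
\[
F_j=C_{j-1}N\Phi_j-N,\qquad G_j=b_jC_jN\Phi_{j-1}=\Omega y .
\]
Since $\tr F_j=\tr G_j$ for every $N$, we have $\Phi_jC_{j-1}-I_2=\Phi_jyC_j$, that is, $\Phi_j^{-1}=C_{j-1}-yC_j$. Therefore $\Phi_j^{-1}N\Phi_j=N+F_j-y\Omega$. Inserting $F_j=\partial_Ys_j+G_j^\sharp$ finishes the proof.
\end{proof}

\subsection{Moment estimates}

From here to the end of Section~\ref{sec:conv}, $U=\varphi(\sH^2)U_0$ is the random block of Definition~\ref{def:rand}.

\begin{definition}
A family of nonnegative random variables is \emph{tame} if there is an absolute constant $c\ge1$ such that every member $\xi$ satisfies $\mathbb E\,\xi^{1/c}\le\Lambda^c$. Here ``absolute'' means independent of $n,\sH,\bg_0,\sigma,\varphi$ and of all indices and parameters of the family.
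\end{definition}

When a variable depending on $j$, $z$ or $\lambda$ is called tame, the whole family is meant. By Jensen's inequality, $c$ may be increased. Fixed positive powers of a tame variable are tame. So are products of two tame variables, by the Cauchy-Schwarz inequality. So are sums of at most $\Lambda^{C}$ members of a tame family, for absolute $C$, because $x\mapsto x^{1/c}$ is subadditive. These rules need no independence, and we apply them only a bounded number of times. Clearly $\|U_0\|$ and fixed powers of $\Lambda$ are tame. Markov's inequality gives
\begin{equation}\label{markov}
\mathbb P\big\{\xi>(\Lambda/\eta)^{c^2}\big\}\le\eta\qquad(0<\eta<1).
\end{equation}

Write $\bg=\bg'+\mathrm i\bg''$ and $\bt=(\bg',\bg'')\in\R^{4n}$. The map
\[
\bt\mapsto U_0=[\bg'+\mathrm i\bg'',\ \Pi(\bg'-\mathrm i\bg'')]
\]
extends to a complex linear bijection $\C^{4n}\to\C^{2n\times2}$ with $\|U_0\|_F=\sqrt2\|\bt\|$. A nonzero polynomial in $U$ is thus a nonzero polynomial of the same degree in $\bt$, and almost surely it does not vanish. In particular, $U$ is almost surely regular.

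\begin{lemma}\label{lem:log}
Let $F$ be a quotient of polynomials in $U$ of degree at most $8n$. There is a tame $\xi$ such that, almost surely,
\[
|\partial_{ZUN}F|\le\xi\,\|Z\|\,\|N\|\,|F(U)|
\]
for all $N\in\C^{2\times2}$ and all $Z$ that commute with $\sH$.
\end{lemma}

\begin{proof}
Let $f\ne0$ be a polynomial in $\bt$ of degree at most $d\le8n$, and condition on all coordinates except $t_i$. Almost surely we obtain a nonzero polynomial in $t_i$. If $|\partial f/\partial t_i|>x|f|$, then $t_i$ is within $d/x$ of one of its at most $d$ roots. The density of $t_i$ is at most $1/(\sigma\sqrt{2\pi})$, so this event has probability at most $d^2/(\sigma x)$. Integrating the tail gives
\begin{equation}\label{one}
\mathbb E\,\Big|\frac1f\frac{\partial f}{\partial t_i}\Big|^{1/2}\le\frac{2d}{\sqrt\sigma}.
\end{equation}
We may assume $F\ne0$. Applying \eqref{one} to its numerator and denominator shows that $\|\nabla_{\bt}F\|/|F|$ is tame. Since $Z$ commutes with $\varphi(\sH^2)$, the direction $ZUN$ for $U$ is the direction $ZU_0N$ for $U_0$. The corresponding complex direction for $\bt$ has norm at most $\|Z\|\|U_0\|\|N\|$.
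\end{proof}

\begin{lemma}\label{lem:low}
For $\lambda\in\spec(\sH)$ there is a tame $\xi$ such that, almost surely,
\begin{enumerate}[\rm(i)]
\item every $\bx\in\cX_\lambda$ equals $P_\lambda U_0\bc$ for some $\bc\in\C^2$ with $\|\bc\|\le\xi\|\bx\|$; and
\item $\|V\|\le\xi\|V^\sharp U_0\|$ for every $V\in\C^{2n\times2}$ with columns in $\cX_{-\lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $m_\lambda=1$, write $P_\lambda=\bu\bv^H$ with $\|\bv\|=1\le\|\bu\|$. Then $\|P_\lambda\bg\|\ge|\bv^H\bg|$. Moreover $V^\sharp=V^\sharp P_\lambda=(V^\sharp\bu)\bv^H$, so $\|V^\sharp U_0\|\ge\|V\|\,|\bv^H\bg|$. We can take $\xi=1/|\bv^H\bg|$, which is tame because $\mathbb P\{|\bv^H\bg|\le x\}\le x^2/(2\sigma^2)$.

If $m_\lambda\ge2$, put $W=U_0^\sharp P_\lambda U_0$. For $\bx=P_\lambda U_0\bc$ we have $W\bc=U_0^\sharp\bx$. For $V=P_{-\lambda}U_0N$ we have $V^\sharp U_0=N^\sharp W$. So it suffices to show that $\|W^{-1}\|=\|W\|/|\det W|$ is tame.

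Take orthonormal $\bu_1,\bu_2\in\range P_\lambda$ and put $\bv_i=P_{-\lambda}J\overline\bu_i$. Then $\bv_i^TJ\bu_l=\bu_i^H\bu_l$ and $\|\bv_i\|\le\kappa$. The homogeneous quartic $f(\bt)=\det W$ equals $1$ at the block $[\bu_1+\bv_1,\bu_2+\bv_2]$ if $\lambda\ne0$, and at $[\bv_1,\bu_1]$ if $\lambda=0$. In either case the corresponding point of $\C^{4n}$ has norm at most $2\kappa$. Hence some coefficient of $f$, and so some constant fourth partial derivative, has modulus at least $(8n\kappa)^{-4}$. Apply \eqref{one} to $f$ and to the three intermediate derivatives, and multiply the four ratios. It follows that $1/|f|$ is tame.
\end{proof}

\subsection{Bounds for the \GLan\ vectors}

\begin{lemma}\label{lem:tame}
For $0\le j<\nu$, the following variables are tame:
\begin{enumerate}[\rm(i)]
\item the supremum of $\|X_j^\sharp\sH(\Phi_j\circ(ZUN))\|/|\Delta_j|$ over $\|Z\|,\|N\|\le1$, where $Z$ commutes with $\sH$;
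\item $\|y_j(z)\|$, for $j\geq1$, $z\notin\spec(\sH)$ and $|z|\ge\gamma/2$;
\item $\|C_j(z)\|\,\|\Phi_j(-z)\|$, for $z$ at distance at least $\gamma/2$ from $\spec(\sH)\cup\{0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:der}(ii) and~\ref{lem:log}, $\|a_j\|$ and $|b_j+b_{j+1}|$ are tame. Summing over the index, with alternating signs in the second case, shows that $\|s_l\|$ and $|b_l|$ are tame for $l\le\nu$. Lemma~\ref{lem:log}, applied to the entries of $s_l$, then bounds $\|\partial_{ZUN}s_l\|$ by a tame multiple of $\|Z\|\|N\|$. Now (i) follows from Lemma~\ref{lem:der}(i).

For (ii), apply Lemma~\ref{lem:log} to $\chi_j(z)$. The first formula of Lemma~\ref{lem:der}(iii) shows that the traceless part of $y_j(z)$ has tame norm. As $a_j$ is traceless, $|\tr(y_j(z)a_j)|$ is tame. The second formula then shows that $|\tr y_j(z)|$ is tame.

In (iii) we have $\|(z-\sH)^{-1}\|\le4n\kappa/\gamma$. By (i) and the first formula of Lemma~\ref{lem:der}(iv),
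\[
\sup_{\|N\|\le1}\|C_j(z)N\Phi_j(z)\|=\|C_j(z)\|\,\|\Phi_j(z)\|
\]
is tame. This settles the case $j=0$. For $j\ge1$, part (ii) and the second formula of Lemma~\ref{lem:der}(iv) show that the condition number $\theta(z)=\|\Phi_j(z)^{-1}\|\|\Phi_j(z)\|$ is tame. The point $-z$ satisfies the same hypothesis, so $\theta(-z)$ is tame too. Since $\Phi_j$ is of order two and has an even determinant,
\[
\|\Phi_j(-z)\|^2=\theta(-z)\,|\chi_j(-z)|=\theta(-z)\,|\chi_j(z)|\le\theta(-z)\,\|\Phi_j(z)\|^2 .
\]
This proves (iii).
\end{proof}

\begin{theorem}\label{thm:basis}
Let $\sH$ be diagonalizable with $\|\sH\|=1$, and let $\bq$ be as in Definition~\ref{def:rand}.
\begin{enumerate}[\rm(i)]
\item Almost surely, the \GLan\ algorithm completes $\nu$ steps without breakdown, and $\cK_{2\nu}$ is invariant under $\sH$.
\item $\|Q_{2\nu}\|$ is tame. In particular, there is an absolute constant $c$ such that, for $0<\eta<1$, with probability at least $1-\eta$,
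\[
\|Q_{2k}\|\le(\Lambda/\eta)^c\qquad\text{for all }1\le k\le\nu .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from almost sure regularity, Lemma~\ref{lem:link} and \eqref{inv}.

For (ii), fix $j<\nu$ and $\lambda\in\spec(\sH)$. The residue of $C_j$ at $\lambda$ is $C_{j,\lambda}=X_j^\sharp P_\lambda U/\Delta_j$. We claim that
\begin{equation}\label{res}
\|C_{j,\lambda}\|\,\|\Phi_j(-\lambda)\|\quad\text{is tame.}
\end{equation}
If $\lambda$ is real and nonzero, take $Z=P_\lambda$ in Lemma~\ref{lem:tame}(i). We have
\[
X_j^\sharp\sH(\Phi_j\circ(P_\lambda UN))/\Delta_j=\lambda C_{j,\lambda}N\Phi_j(\lambda).
\]
Since $|\lambda|\ge\gamma$, and $\|\Phi_j(\lambda)\|=\|\Phi_j(-\lambda)\|$ by Lemma~\ref{lem:link}, the claim follows.

If $\lambda$ is non-real or zero, then $\tau_\lambda\ge\gamma$. The Kronecker product $h(z)=(z-\lambda)C_j(z)\otimes\Phi_j(-z)$ is holomorphic near the disc $|z-\lambda|\le\gamma/2$, and Lemma~\ref{lem:tame}(iii) applies at every point of the boundary circle. For any $p>0$ the function $\|h\|^p$ is subharmonic, so $\|h(\lambda)\|^p$ is at most its mean over that circle. Taking expectations proves \eqref{res} in this case too.

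Now consider the spectral component
\[
V=P_{-\lambda}X_j=\varphi(\lambda^2)P_{-\lambda}U_0\Phi_j(-\lambda).
\]
It satisfies $V^\sharp U_0=X_j^\sharp P_\lambda U_0=\Delta_jC_{j,\lambda}/\varphi(\lambda^2)$. With $\xi$ from Lemma~\ref{lem:low}(ii), we obtain the two bounds
\[
\|V\|\le|\varphi(\lambda^2)|\,\kappa\|U_0\|\,\|\Phi_j(-\lambda)\|,\qquad
\|V\|\le\xi\,|\Delta_j|\,\|C_{j,\lambda}\|/|\varphi(\lambda^2)| .
\]
In their product $\varphi$ cancels, and \eqref{res} shows that $\|V\|^2/|\Delta_j|$ is tame. Summing over $\lambda$, we find that $\|X_j\|/|\Delta_j|^{1/2}$ is tame. Lemma~\ref{lem:link} and a sum over $j$ show that $\|Q_{2\nu}\|$ is tame. Finally, apply \eqref{markov} and $\|Q_{2k}\|\le\|Q_{2\nu}\|$.
\end{proof}

Theorem~\ref{thm:basis} limits near-breakdown, because the relative pivot $|\br_j^H\Gamma_0\br_j|/\|\br_j\|^2$ equals $\|\bq_j\|^{-2}$. Moreover, $\Gamma_{2k}Q_{2k}^H\Gamma_0$ is a left inverse of $Q_{2k}$. Hence $\|Q_{2k}\|^2$ bounds both the condition number of the basis and $\|E_k\|$.

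\section{Error Bounds and Convergence Theorem}\label{sec:conv}

\subsection{Error bounds}

Since $\cK_{2\nu}$ is invariant, $\sH E_\nu=E_\nu\sH E_\nu$. Applying $\sharp$ shows that $E_\nu$ commutes with $\sH$. We compare the two resolvents
\[
R(z)=(z-\sH)^{-1}E_\nu,\qquad R_k(z)=(z-\sH_k)^{-1}E_k .
\]

\begin{lemma}\label{lem:schur}
Let $1\le k<\nu$, and let $z$ be neither an eigenvalue of $\sH$ nor a Ritz value. Then
\[
R-R_k=R(I-E_k)\,\Sigma\,(I-E_k)R,\qquad \Sigma(z)=z-\sH-X_ky_k(z)X_k^\sharp/\Delta_k .
\]
\end{lemma}

\begin{proof}
Put $E=E_k$ and $E'=I-E$. Block elimination with respect to $E$ and $E'$ gives
\[
(z-\sH)-(z-\sH)R_k\,(z-\sH)=E'(z-\sH)E'-E'\sH E\,R_k\,E\sH E' .
\]
By \eqref{Ek} and the recurrence, $E'\sH E=X_kX_{k-1}^\sharp/\Delta_{k-1}$. Applying $\sharp$ gives $E\sH E'=-X_{k-1}X_k^\sharp/\Delta_{k-1}$. By Lemma~\ref{lem:rec}(iii), the right-hand side above is therefore $E'\Sigma E'$. Multiply by $R$ on both sides and use $E_\nu E=EE_\nu=E$.
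\end{proof}

Lemma~\ref{lem:tame}(ii) controls $y_k$ at a fixed point. For contour integration we need control on a whole circle.

\begin{lemma}\label{lem:circle}
Let $1\le k<\nu$, $0\ne\lambda\in\spec(\sH)$ and $0<\rho\le\tau_\lambda/12$. There is a tame $\xi$, with constant independent of $\rho$, that has the following property. Almost surely, some circle $|z-\lambda|=r$ with $\rho\le r\le2\rho$ passes through no Ritz value, and $\|y_k(z)\|\le\xi$ on it.
\end{lemma}

\begin{proof}
There are at most $2n$ Ritz values. We can therefore choose $r\in[\rho,2\rho]$ so that all of them are at distance at least $\rho/(8n)$ from the circle. Let $\mathcal D$ be the disc $|z-\lambda|\le3\rho$. Since $\tau_\lambda\le2|\lambda|$, we have $|z|\ge|\lambda|/2\geq\gamma/2$ on $\mathcal D$. Hence Lemma~\ref{lem:tame}(ii) applies on $\mathcal D\setminus\{\lambda\}$, say with constant $c$.

Around each point $z$ of the circle, $y_k$ is holomorphic in an open disc of radius $\rho/(8n)$ contained in $\mathcal D$. By subharmonicity,
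\[
\|y_k(z)\|^{1/c}\le\frac{(24n)^2}{\operatorname{area}\mathcal D}\int_{\mathcal D}\|y_k\|^{1/c}=:\xi^{1/c}.
\]
The expectation of the right-hand side is at most $(24n)^2\Lambda^c$.
\end{proof}

We measure the quality of the search space for the pair $\pm\lambda$ by
\[
\eps_k(\lambda)=\max\big\{\dist(\cX_\lambda,\cK_{2k}),\ \dist(\cX_{-\lambda},\cK_{2k})\big\}.
\]
By \eqref{inv}, $\dim\cX_\lambda=n_\lambda$ almost surely. So $\cX_\lambda$ is the full eigenspace when $m_\lambda\le2$.

\begin{theorem}\label{thm:ritz}
There is an absolute constant $c$ with the following property. Let $\sH$ be diagonalizable with $\|\sH\|=1$, let $\bq$ be as in Definition~\ref{def:rand}, and put $M=(\Lambda/\eta)^c$ for $0<\eta<1$. With probability at least $1-\eta$, the following statements hold for all $1\le k\le\nu$ and all nonzero $\lambda\in\spec(\sH)$ such that $\eps_k(\lambda)\le\tau_\lambda/M$:
\begin{enumerate}[\rm(i)]
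\item the disc $|z-\lambda|\le\tau_\lambda^2/M$ contains exactly $n_\lambda$ eigenvalues of $T_{2k}$, counted with multiplicity;
\item each of these Ritz values $\mu$ satisfies $|\mu-\lambda|\le M\,\eps_k(\lambda)^2$; and
\item their Ritz subspace $\cY$ satisfies $\dist(\cY,\cX_\lambda)\le M\,\eps_k(\lambda)/\tau_\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
We take $c\ge5$, so that $M\ge32$. For $k=\nu$ the assertions follow from \eqref{inv}. Let $k<\nu$, and abbreviate $\eps=\eps_k(\lambda)$, $\tau=\tau_\lambda\le2$ and $E'=I-E_k$.

The matrix $P=P_\lambda E_\nu$ is a projector onto $\cX_\lambda$, and $P^\sharp=P_{-\lambda}E_\nu$ is a projector onto $\cX_{-\lambda}$. Since $E'$ annihilates $\cK_{2k}$,
\[
\|E'P\|\le\eps\|E'\|\|P\|,\qquad \|PE'\|=\|E'P^\sharp\|\le\eps\|E'\|\|P\| .
\]
For $|z-\lambda|\le\tau/2$ we have $R(z)=P/(z-\lambda)+S(z)$, where $S$ is holomorphic, $PS=SP=0$ and $\|S\|\le4n\kappa\|E_\nu\|/\tau$.

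Fix $0<\rho\le\tau/12$, and take the circle of radius $r$ from Lemma~\ref{lem:circle}. By that lemma and Theorem~\ref{thm:basis}, $(4n\kappa\|E_\nu\|\|E'\|)^2\|\Sigma(z)\|$ is bounded on the circle by a tame variable $\xi$, whose constant does not depend on $\rho$. For $z$ on the circle and any unit vector $\bx\in\cX_\lambda$, Lemma~\ref{lem:schur} gives
\begin{equation}\label{three}
\begin{gathered}
\|R-R_k\|\le\xi\Big(\frac1\tau+\frac\eps r\Big)^2,\qquad
\|(R-R_k)\bx\|\le\xi\Big(\frac1\tau+\frac\eps r\Big)\frac\eps r,\\
\|P(R-R_k)\bx\|\le\xi\,\frac{\eps^2}{r^2}.
\end{gathered}
\end{equation}
The sum of $16\xi$ over the at most $2n^2$ pairs $(k,\lambda)$ is tame. Its constant $c_0$ is the same for every deterministic choice of the numbers $\rho$. We can thus fix $c\ge c_0^2$ first, and then choose $\rho=\tau^2/M\le\tau/12$. By \eqref{markov}, with probability at least $1-\eta$ we have $\xi\le M/16$ for all pairs. We work on this event. The hypothesis $\eps\le\tau/M$ gives $\eps/r\le1/\tau$.

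Let $\widetilde P=\frac1{2\pi\mathrm i}\oint R_k\,dz$. This is a projector onto the Ritz subspace $\cY$ of the Ritz values inside the circle, whereas $\frac1{2\pi\mathrm i}\oint R\,dz=P$. Integrating \eqref{three}, we obtain
\begin{gather*}
\|\widetilde P-P\|\le\frac{4r\xi}{\tau^2}\le\frac12,\qquad
\|\widetilde P\bx-\bx\|\le\frac{2\xi\eps}\tau\le\frac{M\eps}{8\tau}\le\frac18,\\
\|P\widetilde P\bx-\bx\|\le\frac{\xi\eps^2}r\le\frac1{16}.
\end{gather*}
Projectors at distance less than one have equal rank, so $\dim\cY=n_\lambda$. By the second bound, $\widetilde P$ maps $\cX_\lambda$ bijectively onto $\cY$, and $\dist(\cY,\cX_\lambda)\le M\eps/(7\tau)$.

Let $\mu$ be a Ritz value inside the circle. Scale a Ritz vector for $\mu$ so that it equals $\widetilde P\bx$ with $\bx\in\cX_\lambda$ and $\|\bx\|=1$. Since $(z-\lambda)R(z)$ is holomorphic in the disc,
\[
(\mu-\lambda)P\widetilde P\bx=\frac1{2\pi\mathrm i}\oint(z-\lambda)P(R_k-R)\bx\,dz .
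\]
The last bound in \eqref{three} yields $\frac{15}{16}|\mu-\lambda|\le\xi\eps^2$. Hence $|\mu-\lambda|\le M\eps^2\le\rho\le r$. The Ritz values inside the circle are therefore exactly those in the disc in (i), and all three assertions follow.
\end{proof}

A Ritz subspace lies in $\cK_{2k}$, and $\dist$ is symmetric on subspaces of equal dimension. So the larger of the two errors in (iii), for $\lambda$ and for $-\lambda$, is at least $\eps_k(\lambda)$. Thus, once the threshold is met, no extraction from the same search space can improve on the \GLan\ algorithm by more than the factor $M/\tau_\lambda$. This applies to interior eigenvalues as well as to extreme ones.

\subsection{Convergence theorem}

It remains to estimate $\eps_k(\lambda)$. For this we use the classical polynomial argument \cite{saad11}. Define the deterministic quantity
\[
\omega_k(\lambda)=\min_{\substack{\deg p<k\\ p(\lambda)=1}}\ \max_{\zeta\in\spec(\sH)\setminus\{\lambda\}}\Big|p(\zeta)\frac{\varphi(\zeta^2)}{\varphi(\lambda^2)}\Big| .
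\]

\begin{theorem}\label{thm:conv}
Theorem~\ref{thm:ritz} remains true, with a larger absolute constant $c$, if $\eps_k(\lambda)$ is replaced throughout by $\omega_k(\lambda)$.

In particular, let $\varphi=1$ and $k\geq4$, and let $\lambda_1$ be an eigenvalue that is neither real nor purely imaginary. Put $\tau=\tau_{\lambda_1}$, and call the eigenvalues other than $\pm\lambda_1,\pm\overline\lambda_1$ unwanted.
\begin{enumerate}[\rm(i)]
\item If the unwanted eigenvalues have modulus at most $a<|\lambda_1|$, then
\[
\omega_k(\lambda_1)\le8\tau^{-3}(a/|\lambda_1|)^{k-4}.
\]
\item If they lie in a real interval $[-a,a]$ with $a>0$, then
\[
\omega_k(\lambda_1)\le8\tau^{-3}/|\mathscr T_{k-4}(\lambda_1/a)|,
\]
where $\mathscr T_m$ is the Chebyshev polynomial of the first kind of degree $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write a unit vector $\bx\in\cX_\lambda$ as $P_\lambda U_0\bc$ according to Lemma~\ref{lem:low}(i), and let $p$ attain $\omega_k(\lambda)$. The vector $p(\sH)U\bc/\varphi(\lambda^2)$ belongs to $\cK_{2k}$ and differs from $\bx$ by at most $2n\kappa\|U_0\|\|\bc\|\,\omega_k(\lambda)$. Also $\omega_k(-\lambda)=\omega_k(\lambda)$, since the spectrum is symmetric. Hence there is one tame $\xi$ such that $\eps_k(\lambda)\le\xi\,\omega_k(\lambda)$ for all $k$ and $\lambda$.

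Apply Theorem~\ref{thm:ritz} with $\eta/2$, and call the resulting factor $M_1$. By \eqref{markov}, $\xi\le M_2$ with probability at least $1-\eta/2$, where $M_2\geq1$ is a fixed power of $\Lambda/\eta$. Choose $c$ so that $M\ge M_1M_2^2$. If $\omega_k(\lambda)\le\tau_\lambda/M$, then $\eps_k(\lambda)\le\tau_\lambda/M_1$ and
\[
M_1\eps_k(\lambda)\le M\omega_k(\lambda),\qquad M_1\eps_k(\lambda)^2\le M\omega_k(\lambda)^2\le\tau_\lambda^2/M\le\tau_\lambda^2/M_1 .
\]
This proves the first assertion.

Let $\ell$ be the cubic that equals $1$ at $\lambda_1$ and vanishes at the eigenvalues $-\lambda_1$ and $\pm\overline\lambda_1$. Then $|\ell|\le(2/\tau)^3$ on $\spec(\sH)$. For (i) take $p(z)=\ell(z)(z/\lambda_1)^{k-4}$. For (ii) take $p(z)=\ell(z)\mathscr T_{k-4}(z/a)/\mathscr T_{k-4}(\lambda_1/a)$.
\end{proof}

Case (i) with $a=|\lambda_5|$ covers every matrix to which \eqref{old} applies. As $\tau\ge\gamma$, the factor $8\tau^{-3}$ can be absorbed into $M$. With probability at least $1-\eta$, at every step $4\le k\le\nu$ with $|\lambda_5/\lambda_1|^{k-4}\le1/M$, the computed pair $(\mu,\bv)$ for $\lambda_1$ then satisfies
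\[
|\mu-\lambda_1|\le M\,|\lambda_5/\lambda_1|^{2(k-4)},\qquad
\sin\angle(\bv,\cX_{\lambda_1})\le M\,|\lambda_5/\lambda_1|^{k-4}.
\]
In case (ii), write $\lambda_1/a=(\zeta+\zeta^{-1})/2$ with $|\zeta|>1$. Then $\mathscr T_m(\lambda_1/a)=(\zeta^m+\zeta^{-m})/2$, so the bound on the Ritz value error decays like $|\zeta|^{-2k}$. We always have $|\zeta|>|\lambda_1|/a$, and $\lambda_1$ need not be dominant.

\section{An Example}\label{sec:ex}

The following example shows that the exceptional event in Theorem~\ref{thm:ritz} cannot be removed, even when $\kappa=1$.

\begin{proposition}
For each $k\ge2$ there are a diagonal matrix $\sH$ of the form \eqref{bsep}, with $\|\sH\|=1$ and simple eigenvalues $\pm1$, and a constant $C$ with the following property. For every $0<r<1$, some initial vector gives $k$ steps without breakdown and $\eps_k(1)\le Cr^{k/2}$, while all eigenvalues of $T_{2k}$ equal $\pm(1+r)$.
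\end{proposition}

\begin{proof}
Fix $0<t_1<\cdots<t_{2k}<1$, and let $B=0$ and
\[
A=\diag(1,t_1,\ldots,t_{2k},-t_1,\ldots,-t_{2k}).
\]
Each $t_i$ occurs twice on the diagonal of $\sH$, once with each sign of $\Gamma_0$. Given real numbers $w_i$, let $\bq$ have first entry $1$, entry $|w_i|^{1/2}$ at the occurrence of $t_i$ whose sign is that of $w_i$, and zeros elsewhere. For every polynomial $p$,
\[
\bq^H\Gamma_0p(\sH)\bq=p(1)+\sum_iw_ip(t_i)=:\cL(p),\qquad (\Pi\overline\bq)^H\Gamma_0p(\sH)\bq=0 .
\]
Thus $k$ steps can be completed if the Hankel determinants of $\cL$ of orders $1,\ldots,k$ are nonzero. The Ritz values are then the zeros of the monic $\cL$-orthogonal polynomial of degree $k$, together with their negatives.

Put $u(t)=t-1-r$. The numbers $h_l=\sum_iw_iu(t_i)^l$, $0\le l<2k$, can be prescribed freely. Moreover $\max_i|w_i|\le C'\max_l|h_l|$ with $C'$ independent of $r$. For $k\le l<2k$ take $h_l=-(-r)^l$, so that $\cL(u^l)=0$.

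The Hankel determinant of order $j\le k$ may be computed in the basis of powers of $u$. It is a nonzero polynomial in $h_0,\ldots,h_{k-1}$, because it equals $\pm1$ when $\cL(u^{j-1})=1$ and all other $\cL(u^l)$, $l<2k$, vanish. So we can choose $h_0,\ldots,h_{k-1}\in(-r^k,r^k)$ such that none of these determinants is zero. The orthogonal polynomial of degree $k$ is then $u^k$. Finally $|w_i|\le C'r^k$, so $\bq$ and $\Pi\overline\bq$ are within $(2kC'r^k)^{1/2}$ of unit eigenvectors for $1$ and $-1$.
\end{proof}

Here the Ritz value error is $r\ge(\eps_k(1)/C)^{2/k}$, and $\eps_k(1)\to0$ as $r\to0$. A bound by a power of $\eps_k$ that is valid for all initial vectors can therefore have exponent at most $2/k$. Theorem~\ref{thm:ritz} gives the exponent $2$ for randomly perturbed vectors.

\section{Conclusions}\label{sec:end}

For a diagonalizable BSEP and an initial vector with a Gaussian perturbation, the \GLan\ basis is polynomially bounded with high probability. Once the search space is accurate enough for a nonzero pair $\pm\lambda$, the Ritz vectors are within a polynomial factor of the best approximations in it, and the Ritz values are quadratically accurate. The subspace estimate of \cite{glz} is thereby strengthened, for such initial vectors, to a convergence theorem for the computed eigenpairs that needs neither dominance nor definiteness.

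The exponent $c$ has not been optimized, and the proof gives a large value. When convergence is geometric, the factor $M$ costs only $O(\log(\Lambda/\eta))$ additional steps at a fixed rate, but it is not a practical error estimate. Defective matrices, filters chosen adaptively from the initial vector, and rounding errors are not covered.

\end{document}
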